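# A Sharp Integral Test for $p$-Dirichlet Semi-Supervised Learning with a Vanishing Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scheme of Crook, Hurst, Schönlieb, Thorpe and Zygalakis extends finitely many labels by minimising $\int|\nabla f|^p\rho^2$, with a kernel estimate in place of the data density $\rho$. Their consistency theorem requires $\rho$ to be bounded away from zero. We determine how far this can be relaxed to an integrability condition.

Fix $p>d\ge2$, a bounded Lipschitz domain in $\mathbb R^d$ and non-constant labels. For an increasing function $\psi$ growing faster than the logarithm, consider the bounded densities for which $\exp\psi(\rho^{-2/p})$ is integrable. If $\int_1^\infty\psi(t)t^{-2}\,dt=\infty$, the scheme converges uniformly with probability one, for the usual non-negative kernels and bandwidths $n^{-\kappa}$ with $0<\kappa<1/d$. If the integral is finite, no estimator is consistent on the class. In fact, every estimator that is consistent for positive continuous densities fails to converge for some continuous member of the class, which vanishes only on a Cantor set of dimension less than one.

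In particular, the condition $\exp(\rho^{-\gamma})\in L^1$ permits consistent learning exactly when $\gamma\ge2/p$. For the weight $\rho^\alpha$ the corresponding dichotomy holds whenever $\alpha>1$, while no test is needed when $0<\alpha\le1$.

## 1 Introduction

In semi-supervised learning a few labelled points $(\boldsymbol x_i,y_i)$, $i=1,\dots,N$, come with a large unlabelled sample $X_1,\dots,X_n$ from a density $\rho$ on a domain $\Omega\subset\mathbb R^d$. The unlabelled sample indicates where the labelling function may vary: slowly where data are plentiful, and quickly where they are scarce.

Minimising the $p$-Dirichlet energy of a geometric graph is a standard way of using this information. When $p>d$ and the length scale of the graph is chosen correctly, the minimisers converge to the solution of
$$
\text{minimise}\quad\int_\Omega|\nabla f|^p\rho^2\,dx\qquad\text{subject to}\qquad f(\boldsymbol x_i)=y_i,\quad i=1,\dots,N; \tag{1}
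$$
see El Alaoui et al. [9] and Slepčev and Thorpe [15]. Crook, Hurst, Schönlieb, Thorpe and Zygalakis [6] proposed to bypass the graph by estimating $\rho$ and solving (1), or a non-local version of it, with the estimated density. They proved that both schemes are consistent.

The theorems of [6, 15] assume that $\rho$ is bounded away from zero. Positivity is also assumed in stability estimates for the weighted $p$-Laplacian [11, Lemma 3.2], and in the recent minimax theory for spectra of weighted Laplacians [4, 10]. Yet regions of low density are what the method is designed to detect. It is natural to ask whether it suffices that $\rho$ be small only on a small set.

For problem (1) alone, little is needed. If a large enough power of $1/\rho$ is integrable, then every minimising sequence converges uniformly to the same Hölder continuous function $f_\rho$. We show that learning $f_\rho$ from data needs much more. Consider the bounded densities satisfying
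$$
\int_\Omega\exp\psi\big(\rho^{-2/p}\big)\,dx<\infty,
$$
where $\psi$ is increasing and $\psi(t)/\log t\to\infty$. For $p>d\ge2$ and non-constant labels, an estimator that is consistent on this class exists if and only if
$$
I(\psi):=\int_1^\infty\frac{\psi(t)}{t^2}\,dt=\infty .
$$
When one exists, the kernel scheme of [6] is one, for the kernels and bandwidths specified in Section 2.3. The negative statement concerns convergence for a single fixed density, with no rate or uniformity required.

Two effects combine to produce the obstruction. The first is the Lavrentiev phenomenon: smooth functions need not be dense among the functions of finite weighted energy [16]. The second is the strict convexity of $\rho\mapsto\rho^2$. A finite sample cannot distinguish a rapidly oscillating density from its local average, but the two give different energies. To separate these effects we treat the weights $\rho^\alpha$, $\alpha>0$, which correspond to different normalisations of the edge weights (compare [5]). The obstruction is present exactly when $\alpha>1$.

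The closest analytic results concern the density of smooth functions. Zhikov [17] used duality and Lipschitz truncation to prove density under a moment condition on the weight; see [18, 1] for general exponents. For a bounded weight $\rho^\alpha$, that condition holds when $\exp(c\rho^{-\alpha/p})$ is integrable, which is the case $\psi(t)=ct$. We follow the same method, but sum over truncation levels to reach the exact test. This includes $\psi(t)=t/\log(e+t)$. Those papers also allow unbounded weights and a Muckenhoupt factor, which we do not treat. The same integral test is known from mappings of finite distortion [13].

The geometry of our example is a chain of double cones along a Cantor set of dimension at most $(p-d)/(p-1)$. It is due to Balci, Diening and Surnachev [2]; see [3] for borderline versions. We tune it to an arbitrary $\psi$ with $I(\psi)<\infty$. The main new step is to show that the resulting gap can be closed in either direction, and then reopened by a perturbation that a given estimator does not detect. The final alternating argument is of a classical type in the theory of consistent estimation [14, 7].

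Section 2 states the results. Section 3 proves convergence of minimisers under deterministic conditions on the density estimate, and Section 4 verifies these conditions for the kernel estimate. Section 5 contains the counterexamples, and Section 6 concludes.

## 2 Setting and Main Results

### 2.1 Notation

We write $|A|$ for Lebesgue measure and $p'=p/(p-1)$. Densities are extended by zero outside $\Omega$. Positive constants $c,C$ may change from line to line. A continuous function $f$ is *admissible* if $f(\boldsymbol x_i)=y_i$ for all $i$. An *estimator* is a sequence of measurable maps $\hat f_n:\Omega^n\to L^1(\Omega)$, evaluated at independent samples $X_1,\dots,X_n$ from $\rho$.

### 2.2 Dirichlet Energies: Setup

The following assumptions are in force throughout.

- **(A1)** $\Omega\subset\mathbb R^d$ is a bounded connected open set with Lipschitz boundary, and $d\ge2$.
- **(A2)** The points $\boldsymbol x_1,\dots,\boldsymbol x_N\in\Omega$ are distinct, and the labels $y_i\in\mathbb R$ are not all equal.
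- **(A3)** $d<p<\infty$ and $\alpha>0$.
- **(A4)** $\psi$ is an increasing homeomorphism of $[0,\infty)$ with $\psi(t)/\log t\to\infty$ as $t\to\infty$.

The model of [6] is the case $\alpha=2$. By Fubini's theorem,
$$
I(\psi)=\infty\quad\Longleftrightarrow\quad\int_1^\infty\frac{ds}{\psi^{-1}(s)}=\infty. \tag{2}
$$

**Definition 2.1.** The class $\mathcal P_\psi$ consists of the bounded probability densities $\rho$ on $\Omega$ with $\int_\Omega\exp\psi(\rho^{-\alpha/p})\,dx<\infty$. We set
$$
\mathcal E(f;\rho)=\int_\Omega|\nabla f|^p\rho^\alpha\,dx,\qquad E(\rho)=\inf\{\mathcal E(f;\rho):f\in W^{1,p}(\Omega)\text{ admissible}\}.
$$

Fix $q\in(d,p)$. If $\rho\in\mathcal P_\psi$, then every power of $1/\rho$ is integrable by (A4), and Hölder's inequality gives
$$
\|\nabla f\|_{L^q}\le\|\rho^{-\alpha/p}\|_{L^{pq/(p-q)}}\,\mathcal E(f;\rho)^{1/p}. \tag{3}
$$
Hence
$$
W_\rho=\{f\in W^{1,q}(\Omega):\mathcal E(f;\rho)<\infty\},
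$$
with the norm $|f(\boldsymbol x_1)|+\mathcal E(f;\rho)^{1/p}$, is a reflexive Banach space that embeds compactly in $C(\overline\Omega)$. Let $H_\rho$ be the closure of $W^{1,p}(\Omega)$ in $W_\rho$. Admissible functions in $C^1(\overline\Omega)$ are dense among the admissible functions in $H_\rho$, since small errors at the labels can be corrected with fixed bump functions.

**Definition 2.2.** The *target* $f_\rho$ is the unique admissible minimiser of $\mathcal E(\cdot;\rho)$ in $H_\rho$.

Thus $\mathcal E(f_\rho;\rho)=E(\rho)>0$, and every minimising sequence for $E(\rho)$ converges uniformly to $f_\rho$. If $\rho$ is bounded away from zero, then $f_\rho$ is the usual minimiser in $W^{1,p}(\Omega)$. We use the same notation for unnormalised densities. Multiplying $\rho$ by a constant does not change $f_\rho$.

**Definition 2.3.** Let $\eta:[0,\infty)\to[0,\infty)$ be non-increasing, positive and continuous at $0$, with $\sigma_\eta=\int_{\mathbb R^d}\eta(|z|)|z_1|^p\,dz<\infty$. The *non-local model* is to minimise
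$$
\mathcal F_\varepsilon(f;\rho)=\frac1{\varepsilon^{p+d}}\int_\Omega\int_\Omega\eta\Big(\frac{|x-z|}\varepsilon\Big)|f(x)-f(z)|^p\big(\rho(x)\rho(z)\big)^{\alpha/2}\,dx\,dz
$$
over $f\in L^p(\Omega)$ with $f=y_i$ on $B(\boldsymbol x_i,\varepsilon)$ for each $i$.

### 2.3 Density Estimates: Setup

Write $K_h=h^{-d}K(\cdot/h)$. The kernel density estimate is
$$
\rho_n(x)=\frac1n\sum_{i=1}^nK_{h_n}(x-X_i).
$$
We use the following conditions.

- **(B1)** $\int K=1$, $\;0\le K(x)\le C(1+|x|)^{-d-1}$, and $K$ is bounded below by a positive constant near the origin.
- **(B2)** $h_n\to0$, and $h_n\ge n^{-\kappa}$ for some $\kappa<1/d$ and all large $n$.

The Gaussian, uniform and Epanechnikov kernels satisfy (B1).

### 2.4 Large Data Asymptotics

**Theorem 2.4 (Convergence of minimisers).** *Assume (A1)–(A4) and (B1)–(B2), and let $\rho\in\mathcal P_\psi$. The following hold with probability one.*

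*(i) If $I(\psi)=\infty$ or $\alpha\le1$, then $E(\rho_n)\to E(\rho)$ and $f_{\rho_n}\to f_\rho$ uniformly on $\Omega$.*

*(ii) If $I(\psi)=\infty$ and $\varepsilon_n\to0$, then the constrained minimisers of $\mathcal F_{\varepsilon_n}(\cdot;\rho_n)$ converge to $f_\rho$ in $L^p(\Omega)$.*

Our main result is that the range in (i) cannot be enlarged by any method.

**Theorem 2.5 (Failure of every estimator).** *Assume (A1)–(A4), $\alpha>1$ and $I(\psi)<\infty$. There are $c>0$ and a compact set $\Gamma\subset\Omega\setminus\{\boldsymbol x_1,\dots,\boldsymbol x_N\}$, of Hausdorff dimension at most $(p-d)/(p-1)$, with the following property.*

*Let $\hat f_n$ be an estimator that converges to the target, in $L^1(\Omega)$ in probability, for every density that is continuous and positive on $\overline\Omega$. Then there are a density $\rho\in\mathcal P_\psi\cap C(\overline\Omega)$, positive off $\Gamma$, and integers $n_1<n_2<\cdots$ such that, with probability one under $\rho$,*
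$$
\|\hat f_{n_{l+1}}-\hat f_{n_l}\|_{L^1(\Omega)}\ge c\qquad\text{for all large }l.
$$

The estimator has no limit in probability at all. The failure therefore cannot be repaired by redefining the target for vanishing densities, for example as the minimiser over $W_\rho$. Graph methods, data-driven bandwidths, spline smoothing and adding a floor to $\rho_n$ are all covered, as long as they are consistent for positive continuous densities.

For the kernel scheme, a single density defeats all the bandwidths in (B2).

**Theorem 2.6 (Failure of every bandwidth).** *Assume (A1)–(A4), (B1), $\alpha>1$ and $I(\psi)<\infty$. There is $\rho\in\mathcal P_\psi\cap C(\overline\Omega)$, positive off $\Gamma$, such that for every sequence $h_n$ satisfying (B2), with probability one,*
$$
\limsup_{n\to\infty}E(\rho_n)\le\tfrac12E(\rho)\qquad\text{and}\qquad\liminf_{n\to\infty}\|f_{\rho_n}-f_\rho\|_{L^1(\Omega)}>0 .
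$$

Theorems 2.4 and 2.5 give the following characterisation.

**Corollary 2.7.** *Under (A1)–(A4) and (B1)–(B2), the following are equivalent.*

*(a) Some estimator converges to $f_\rho$, in $L^1(\Omega)$ in probability, for every $\rho\in\mathcal P_\psi\cap C(\overline\Omega)$.*

*(b) $f_{\rho_n}\to f_\rho$ uniformly, with probability one, for every $\rho\in\mathcal P_\psi$.*

*(c) $\alpha\le1$ or $I(\psi)=\infty$.*

Taking $\alpha=2$ and $\psi(t)=t^{\gamma p/2}$ gives the class $\exp(\rho^{-\gamma})\in L^1$, with threshold $\gamma\ge2/p$. The experiments in [6] use $d=2$ and $p=3$, where the threshold is $2/3$.

## 3 Convergence of Minimisers

In this section $\rho\in\mathcal P_\psi$, and $\rho_n$ is any deterministic sequence with the following two properties.

- **(D1)** $\sup_n\|\rho_n\|_{L^\infty(\Omega)}<\infty$ and $\rho_n\to\rho$ in $L^1(\Omega)$.
- **(D2)** For some $c>0$ and $r_n\to0$, we have $\rho_n(x)\ge c\,r_n^{-d}\int_{B(x,r_n)}\rho$ for all $x\in\Omega$.

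Each $\rho_n$ is then bounded away from zero. Since $|B(x,r_n)\cap\Omega|\ge cr_n^d$, Jensen's inequality gives
$$
\rho_n(x)^{-s}\le C_s\,r_n^{-d}\int_{B(x,r_n)\cap\Omega}\rho^{-s}\qquad\text{for }s>0.
$$
Integrating in $x$,
$$
\sup_n\int_\Omega\rho_n^{-s}\,dx<\infty\qquad\text{for every }s>0. \tag{4}
$$

### 3.1 Density of Lipschitz Functions

Let $\mathcal M$ be the Hardy–Littlewood maximal operator, applied to functions extended by zero. For $f\in W^{1,1}(\Omega)$, and $x,z\in\Omega$ outside a null set,
$$
|f(x)-f(z)|\le C|x-z|\big(\mathcal M|\nabla f|(x)+\mathcal M|\nabla f|(z)\big).
$$
This is a standard consequence of the Poincaré inequality in a Lipschitz domain [12, Section 3]. By McShane extension, for each $\lambda>0$ there is a $C\lambda$-Lipschitz function $f_\lambda$ that agrees with $f$ almost everywhere outside
$$
U_\lambda=\{x\in\Omega:\mathcal M|\nabla f|(x)>\lambda\}.
$$
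The gradients of $f$ and $f_\lambda$ also agree almost everywhere outside $U_\lambda$.

**Proposition 3.1.** *If $I(\psi)=\infty$ and $\rho\in\mathcal P_\psi$, then $H_\rho=W_\rho$.*

*Proof.* Let $L$ be a bounded linear functional on $W_\rho$ that vanishes on $H_\rho$. We must show that $L=0$. Since $L$ vanishes on constants, the Hahn–Banach theorem gives
$$
L(f)=\int_\Omega\sigma\cdot\nabla f,\qquad\rho^{-\alpha/p}\sigma\in L^{p'}(\Omega).
$$
As $\rho$ is bounded, also $\sigma\in L^{p'}$.

Fix $f\in W_\rho$ and put $g=\rho^{\alpha/p}|\nabla f|\in L^p$. We have $\sigma\cdot\nabla f\in L^1$ and $|U_\lambda|\to0$ as $\lambda\to\infty$. Therefore
$$
|L(f)|=|L(f-f_\lambda)|\le o(1)+C\lambda\int_{U_\lambda}|\sigma|. \tag{5}
$$

For large $s$, set
$$
k(s)=\psi^{-1}(2pq's),\qquad\lambda=2e^sk(s),\qquad Z_s=\{\rho^{-\alpha/p}>k(s)\}.
$$
By (A4), $k(s)=e^{o(s)}$. By Markov's inequality, $|Z_s|\le Ce^{-2pq's}$. Since $\nabla f\in L^q$, it follows that $\int_{Z_s}|\nabla f|\le Ce^{-2ps}$.

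Now $|\nabla f|\le k(s)g+|\nabla f|\mathbf 1_{Z_s}$. The weak $(1,1)$ inequality for $\mathcal M$ thus gives
$$
U_\lambda\subset\{\mathcal Mg>e^s\}\cup Z_s',\qquad|Z_s'|\le Ce^{-2ps}.
$$
The second set is negligible in (5), because
$$
\lambda\int_{Z_s'}|\sigma|\le\lambda\|\sigma\|_{L^{p'}}|Z_s'|^{1/p}\le Ck(s)e^{-s}\to0 .
$$
If $L(f)\ne0$, we conclude that
$$
e^s\int_{\{\mathcal Mg>e^s\}}|\sigma|\ge\frac c{k(s)}\qquad\text{for all large }s.
$$
The integral in $s$ of the left side is at most $\int|\sigma|\,\mathcal Mg\le C\|\sigma\|_{L^{p'}}\|g\|_{L^p}<\infty$. The integral of the right side diverges by (2). Hence $L(f)=0$. ∎

Remark 5.4 shows that the condition $I(\psi)=\infty$ is also necessary.

### 3.2 Convergence of the Local Model

The compactness statement needs no assumption on $I(\psi)$ or $\alpha$.

**Lemma 3.2.** *Under (D1)–(D2), $\limsup E(\rho_n)\le E(\rho)$. Every subsequence of $f_{\rho_n}$ has a further subsequence that converges uniformly to an admissible $f\in W_\rho$, and along it $\mathcal E(f;\rho)\le\liminf E(\rho_n)$.*

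*Proof.* For admissible $\varphi\in C^1(\overline\Omega)$, (D1) gives $E(\rho_n)\le\mathcal E(\varphi;\rho_n)\to\mathcal E(\varphi;\rho)$. This proves the first claim.

By (3) and (4), the functions $f_{\rho_n}$ are bounded in $W^{1,q}(\Omega)$. A subsequence converges weakly in that space, and uniformly, to an admissible $f$. We also have $\rho_n^{\alpha/p}\to\rho^{\alpha/p}$ in $L^{q'}$. The fields $\rho_n^{\alpha/p}\nabla f_{\rho_n}$, which are bounded in $L^p$, therefore converge weakly to $\rho^{\alpha/p}\nabla f$. Weak lower semicontinuity of the norm completes the proof. ∎

**Proposition 3.3.** *Assume (D1)–(D2). If $I(\psi)=\infty$ or $\alpha\le1$, then $f_{\rho_n}\to f_\rho$ uniformly and $E(\rho_n)\to E(\rho)$.*

*Proof.* It suffices to show that every limit $f$ in Lemma 3.2 belongs to $H_\rho$, since $\mathcal E(f;\rho)\le E(\rho)$ then forces $f=f_\rho$. If $I(\psi)=\infty$, this is Proposition 3.1.

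Suppose $\alpha\le1$. Since $\Omega$ is Lipschitz, there are a finite smooth partition of unity $\{\zeta_l\}$ on $\overline\Omega$ and balls $B_l\subset B(0,1)$ such that $x+rB_l\subset\Omega$ for all small $r$ and all $x\in\Omega$ near $\operatorname{supp}\zeta_l$. Define
$$
g_n(x)=\sum_l\frac{\zeta_l(x)}{|B_l|}\int_{B_l}f_{\rho_n}(x+r_nz)\,dz .
$$
These functions lie in $W^{1,p}(\Omega)$ and converge uniformly to $f$ along the subsequence. Jensen's inequality and Fubini's theorem give
$$
\mathcal E(g_n;\rho)\le C+C\int_\Omega|\nabla f_{\rho_n}(y)|^p\Big(r_n^{-d}\int_{B(y,r_n)}\rho^\alpha\Big)dy .
$$
By concavity of $t\mapsto t^\alpha$ and (D2), the bracket is at most $C\rho_n(y)^\alpha$. So $g_n$ is bounded in the reflexive space $H_\rho$, and $f\in H_\rho$. ∎

### 3.3 Convergence of the Non-Local Model

We use the mollification argument of [15, 6], with exponent $q$ in place of $p$.

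**Proposition 3.4.** *Assume (D1)–(D2), $I(\psi)=\infty$ and $\varepsilon_n\to0$. The constrained minimisers $f_n$ of $\mathcal F_{\varepsilon_n}(\cdot;\rho_n)$ converge to $f_\rho$ in $L^p(\Omega)$.*

*Proof.* By truncation and strict convexity, $f_n$ exists, is unique, and takes values between the extreme labels.

Let $\varphi\in C^1(\overline\Omega)$ be admissible and constant near each labelled point. Dominated convergence gives $\mathcal F_{\varepsilon_n}(\varphi;\rho_n)\to\sigma_\eta\mathcal E(\varphi;\rho)$. Such functions are dense among the admissible functions in $W^{1,p}(\Omega)$, so
$$
\limsup\mathcal F_{\varepsilon_n}(f_n;\rho_n)\le\sigma_\eta E(\rho).
$$

Give $\Omega\times\mathbb R^d$ the finite measure $\eta(|z|)\,dx\,dz$. Where $x+\varepsilon_nz\in\Omega$, put
$$
Q_n=\frac{f_n(x+\varepsilon_nz)-f_n(x)}{\varepsilon_n},\qquad w_n=\big(\rho_n(x)\rho_n(x+\varepsilon_nz)\big)^{\alpha/(2p)}.
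$$
Elsewhere put $Q_n=0$ and $w_n=1$. Then $\mathcal F_{\varepsilon_n}(f_n;\rho_n)=\|w_nQ_n\|_{L^p}^p$. By (4) and Hölder's inequality, $Q_n$ is bounded in $L^q$.

Let $\xi$ be a radial mollifier supported in a ball of radius at most one on which $\eta\ge\eta(0)/2$. Set $\tilde f_n=\xi_{\varepsilon_n}*f_n$, so that $\tilde f_n(\boldsymbol x_i)=y_i$. At distance more than $\varepsilon_n$ from $\partial\Omega$,
$$
\nabla\tilde f_n=-\int\nabla\xi(z)\,Q_n(\cdot,z)\,dz,\qquad\tilde f_n-f_n=\varepsilon_n\int\xi(z)\,Q_n(\cdot,z)\,dz .
$$
Along a subsequence, $\tilde f_n$ therefore converges locally uniformly to an admissible $f\in W^{1,q}(\Omega)$. Since the $f_n$ are uniformly bounded, $f_n\to f$ in $L^p(\Omega)$.

Moving the difference quotient onto smooth test functions shows that $Q_n\rightharpoonup z\cdot\nabla f(x)$ in $L^q$. Also $w_n\to\rho(x)^{\alpha/p}$ boundedly in measure. As in Lemma 3.2, we obtain
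$$
\sigma_\eta\mathcal E(f;\rho)\le\liminf\mathcal F_{\varepsilon_n}(f_n;\rho_n)\le\sigma_\eta E(\rho).
$$
Proposition 3.1 now gives $f=f_\rho$. ∎

## 4 Convergence of Density Estimates

**Lemma 4.1.** *Assume (B1)–(B2) and $\rho\in\mathcal P_\psi$. With probability one, the kernel density estimate satisfies (D1)–(D2) from some index on, and*
$$
|\log h_n|\;\|\rho_n-K_{h_n}*\rho\|_{L^1(\Omega)}\to0. \tag{6}
$$

*Proof.* Let $\mu=\rho\,dx$, and let $\mu_n$ be the empirical measure. Choose $b>0$ with $K\ge c$ on $B(0,3b)$, and put $r_n=bh_n$. Take a maximal $r_n$-separated set of points $z\in\Omega$, and write $B_z=B(z,2r_n)$. There are at most $Cn$ such balls.

For every $s>0$, Hölder's inequality and the integrability of $\rho^{-s}$ give
$$
\mu(B_z)\ge c_s|B_z\cap\Omega|^{1+1/s}\ge c_s\,r_n^{d(1+1/s)} .
$$
By (B2), with $s$ large, $n\mu(B_z)$ is bounded below by a positive power of $n$. Chernoff's bound and the Borel–Cantelli lemma show that, almost surely for large $n$,
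$$
\tfrac12\mu(B_z)\le\mu_n(B_z)\le2\mu(B_z)\qquad\text{for all }z.
$$

For each $x\in\Omega$ there is a $z$ with $B(x,r_n)\subset B_z\subset B(x,3r_n)$. This gives (D2). The decay of $K$ and the boundedness of $\rho$ give
$$
\rho_n(x)\le C\sum_z\big(1+|x-z|/r_n\big)^{-d-1}\le C.
$$

Let $Y_n=\|\rho_n-K_{h_n}*\rho\|_{L^1(\Omega)}$. The variance of $\rho_n(x)$ is at most $C/(nh_n^d)$, so $\mathbb EY_n\le C(nh_n^d)^{-1/2}$. Changing one sample changes $Y_n$ by at most $2/n$. As in [8], the bounded differences inequality gives $Y_n\le\mathbb EY_n+n^{-1/4}$ almost surely for large $n$. This proves (6). Since $K_{h_n}*\rho\to\rho$ in $L^1$, it also completes the proof of (D1). ∎

Theorem 2.4 follows from Lemma 4.1 and Propositions 3.3 and 3.4.

## 5 Counterexamples

From now on $I(\psi)<\infty$. After reordering and an affine change of the labels, we may assume $y_1=0$ and $y_2=1$.

Join $\boldsymbol x_1$ to $\boldsymbol x_2$ by a smooth simple arc in $\Omega$ that avoids the other labelled points. A tubular neighbourhood of the arc provides smooth coordinates $x=(t,x')\in\mathbb R\times\mathbb R^{d-1}$, ranging over a neighbourhood of $\overline B(0,6)$, in which
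$$
\boldsymbol x_1=(-1,0),\qquad\boldsymbol x_2=(2,0).
$$
No other labelled point lies in the chart. Energies always refer to the original Euclidean structure. Computing them in the chart changes them by bounded factors, which we absorb into constants.

### 5.1 A Density with a Lavrentiev Gap

**Two sequences.** By (2), the decreasing sequence $e_j=1/\psi^{-1}((j+1)/2)$, $j\ge0$, is summable. Choose sequences $k_j$ and $b_j$ with $k_0=b_0=1$ such that
$$
\frac{k_{j+1}}{k_j},\ \frac{b_{j+1}}{b_j}\in[\tfrac12,1],\qquad\sum_jk_j<\infty,\qquad b_j\to0,\qquad\frac{b_j^{1/p}k_j}{e_j}\to\infty. \tag{7}
$$
To do so, take indices $j_1<j_2<\cdots$ with $\sum_j\min(e_j,e_{j_m})\le2^{-m}$, and put $e_j'=\sum_m\min(e_j,e_{j_m})$. This sequence is non-increasing and summable, and $e_j'/e_j\to\infty$. Let $k_j$ be a constant multiple of $\max_{i\le j}2^{i-j}e_i'$. Finally, let $b_j$ decrease to zero sufficiently slowly.

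**The Cantor set.** Put $\beta=(p-d)/(p-1)\in(0,1)$, and define lengths $\ell_j$ by
$$
2^j\ell_j^\beta=k_j\,b_j^{1/(p-1)}. \tag{8}
$$
Then $\ell_0=1$ and $c\le\ell_{j+1}/\ell_j\le2^{-1/\beta}<1/2$.

Start from $[0,1]$. From each interval of generation $j$, which has length $\ell_j$, remove a central open gap so as to leave two intervals of length $\ell_{j+1}$. Let $\Gamma$ be the resulting Cantor set, placed on the axis $x'=0$. By (8), its $\beta$-dimensional Hausdorff measure is zero.

Let $\mathcal J_j$ be the family of the $2^j$ gaps removed at this step. Each has the form $J=(c_J-g_j,c_J+g_j)$, with $c\ell_j\le g_j\le\ell_j/2$. We also call $(-1,0)$ and $(1,2)$ gaps, the *outer* ones. The *bead* over a gap $J$ is
$$
B_J=\{(t,x'):t\in J,\ |x'|<s_J(t)\},\qquad s_J(t)=\operatorname{dist}(t,\partial J).
$$
Write $\tau(t)=\operatorname{dist}(t,\Gamma)$. The beads are disjoint and lie in
$$
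P=\{x\in B(0,4):|x'|<\tau(t)\}.
$$

**The densities.** Let $r(x)=\min\{1,\operatorname{dist}(x,\Gamma)\}$ in the chart, and $r=1$ elsewhere. Let $a\in(0,1]$ be a constant to be fixed below. Until then, the constants in our estimates do not depend on $a$.

Define $\underline\rho$ and $\overline\rho$ so that $\underline\rho^{\,\alpha}$ and $\overline\rho^{\,\alpha}$ are continuous functions of $r$, affine on each $[\ell_{j+1},\ell_j]$, with
$$
\underline\rho^{\,\alpha}=a\,b_jk_j^p\quad\text{and}\quad\overline\rho^{\,\alpha}=b_j\qquad\text{when }r=\ell_j .
$$
Both are non-decreasing in $r$ and vanish exactly on $\Gamma$. Choose $\chi:\overline\Omega\setminus\Gamma\to[0,1]$ continuous, equal to $0$ outside $P$, and equal to $1$ on $\{2|x'|\le\tau(t)\}\cap B(0,3)$. Set
$$
\rho_0=\underline\rho+\chi\,(\overline\rho-\underline\rho).
$$
This function extends continuously by zero to $\Gamma$.

**Lemma 5.1.** *If $\rho$ is bounded and $\rho\ge\underline\rho$, then $\rho/\int\rho\in\mathcal P_\psi$.*

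*Proof.* The set $\{\ell_{j+1}<r\le\ell_j\}$ has measure at most $C2^j\ell_j^d\le C2^{-j}$. By (7), on this set $\underline\rho^{-\alpha/p}=o(1/e_j)$ as $j\to\infty$. For any fixed $A>0$ and all large $j$, we thus have $\psi(A\rho^{-\alpha/p})\le(j+1)/2$ there. The claim follows because $\sum_j2^{-j}e^{j/2}<\infty$. ∎

We first show that the chain of beads forces every smooth admissible function to have large energy. Let $R_J(\rho)$ be the least constant such that
$$
|\Delta_Jf|\le R_J(\rho)^{1/p'}\Big(\int_{B_J}|\nabla f|^p\rho^\alpha\Big)^{1/p}\qquad\text{for all }f\in C^1(\overline\Omega),
$$
where $\Delta_Jf$ is the increment of $f$ between the two tips of $B_J$. Set $R(\rho)=\sum_JR_J(\rho)$, the sum being over all gaps.

Since $\Gamma$ has zero length, an admissible $f\in C^1(\overline\Omega)$ satisfies $\sum_J\Delta_Jf=1$. Hölder's inequality gives
$$
E(\rho)\ge R(\rho)^{1-p}. \tag{9}
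$$

**Lemma 5.2.** *Let $J\in\mathcal J_j$, or let $J$ be an outer gap and $j=0$. Let $S\subset\{z\in\mathbb R^{d-1}:|z|\le1/2\}$ have positive measure. If $\rho\ge\overline\rho$ at all points $(t,s_J(t)z)$ with $t\in J$ and $z\in S$, then*
$$
R_J(\rho)\le C|S|^{-1/(p-1)}\,2^{-j}k_j .
$$

*Proof.* Each curve $t\mapsto(t,s_J(t)z)$ joins the two tips. Integrate $|\nabla f|$ along these curves and then over $z\in S$. Since $dx=s_J^{d-1}\,dt\,dz$ and $(d-1)/(p-1)=1-\beta$, Hölder's inequality gives
$$
|S|\,|\Delta_Jf|\le C\Big(\int_{B_J}|\nabla f|^p\rho^\alpha\Big)^{1/p}\Big(\int_S\int_Js_J^{\beta-1}\,\overline\rho^{\,-\alpha/(p-1)}\,dt\,dz\Big)^{1/p'} .
$$
In the bead we have $r\ge s_J$. Splitting $J$ into the sets $\{\ell_{i+1}<s_J\le\ell_i\}$, we bound the last double integral by
$$
C|S|\sum_{i\ge j}\ell_i^\beta\,b_i^{-1/(p-1)}=C|S|\sum_{i\ge j}2^{-i}k_i\le C|S|\,2^{-j}k_j .
$$
Dividing by $|S|$ gives the claim. ∎

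Since $\sum k_j<\infty$, there is $R_*$, independent of $a$, with $R(\rho_0)<R_*$. Put
$$
E_*=\tfrac12R_*^{1-p}.
$$

A function that climbs along $\Gamma$ itself can have much less energy. Let $\nu$ be the probability measure on $\Gamma$ that gives mass $2^{-j}$ to each interval of generation $j$. Let $\Theta$ be smooth and non-decreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. In $B(0,5)$ define
$$
v(x)=\int\Theta\Big(\frac{t-s}{|x'|}\Big)d\nu(s),\qquad v_j(x)=2^{-j}\sum_{J\in\mathcal J_j}\Theta\Big(\frac{t-c_J}{w_j}\Big),\qquad w_j=\sqrt{|x'|^2+g_j^2/4},
$$
with $v(t,0)=\nu((-\infty,t])$. The functions $v_j$ are smooth. We also write $v_\infty=v$ and $w_\infty=|x'|$.

**Lemma 5.3.** *The following hold in $B(0,5)$.*

*(i) The function $v$ is $C^1$ off $\Gamma$ and locally constant in $P$. Moreover $v_j\to v$ in $C^1$ on compact sets disjoint from $\Gamma$.*

*(ii) In $P$, the gradient of $v_j$ vanishes outside the sets $B_J\cap\{|t-c_J|\le3g_j/4\}$, $J\in\mathcal J_j$.*

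*(iii) For $i\le j\le\infty$ with $i$ finite,*
$$
\int_{\{|x'|\le\ell_i\}}|\nabla v_j|^p\underline\rho^{\,\alpha}\le Ca\sum_{l\ge i}k_l .
$$
*For finite $j$, also $\int_{\{|x'|\le\ell_j\}}|\nabla v_j|^p\le Cb_j^{-1}k_j^{1-p}$.*

*Proof.* In $P$ we have $v=\nu((-\infty,t])$, which is locally constant. Where $x'\ne0$, the function $v$ is smooth.

Let $J\in\mathcal J_j$ and $x\in P$. If $t\notin J$, then $|t-c_J|\ge\tau(t)+g_j>w_j$, so the term of $v_j$ indexed by $J$ is locally constant at $x$. If $t\in J$ and that term has non-zero gradient, then
$$
|t-c_J|\le|x'|+g_j/2<3g_j/2-|t-c_J|.
$$
This proves (ii). It also shows that $v_j=v$ on any compact subset of $P$ once $j$ is large. Away from the axis, $C^1$ convergence follows from the weak convergence of $\nu_j=2^{-j}\sum_{J\in\mathcal J_j}\delta_{c_J}$ to $\nu_\infty=\nu$. This proves (i).

For (iii), let $A_l=\{\ell_{l+1}<|x'|\le\ell_l\}$ for $l<j$, and let $A_j=\{|x'|\le\ell_j\}$ if $j$ is finite. On $A_l$, the width $w_j$ is comparable to $\ell_l$. An interval of length $C\ell_l$ meets boundedly many intervals of generation $l$, so on $A_l$
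$$
|\nabla v_j|\le Cw_j^{-1}\,\nu_j([t-w_j,t+w_j])\le C2^{-l}/\ell_l .
$$
Where the gradient is non-zero we have $r\le C\ell_l$, and this part of $A_l$ has measure at most $C2^l\ell_l^d$. By (8),
$$
\int_{A_l}|\nabla v_j|^p\le C(2^l\ell_l^\beta)^{1-p}=Cb_l^{-1}k_l^{1-p}.
$$
On the same set $\underline\rho^{\,\alpha}\le Ca\,b_lk_l^p$, by (7). Summing over $l\ge i$ completes the proof. ∎

Note that $v(\boldsymbol x_1)=0$ and $v(\boldsymbol x_2)=1$. Extend $v$ from $B(0,5)$ to a function in $C^1(\overline\Omega\setminus\Gamma)$ that takes the remaining labels. By Lemma 5.3,
$$
\mathcal E(v;\rho_0)=\mathcal E(v;\underline\rho)\le Ca.
$$
We now fix $a$ so small that $\mathcal E(v;\rho_0)<E_*$.

**Remark 5.4.** The function $v$ is bounded, and almost every line parallel to a coordinate axis misses $\Gamma$. By (3), $v\in W_{\rho_0}$. On the other hand, $E(\rho_0)\ge2E_*$ by (9), so $v\notin H_{\rho_0}$. Together with Proposition 3.1, this shows that under (A1)–(A4) we have $H_\rho=W_\rho$ for all $\rho\in\mathcal P_\psi$ if and only if $I(\psi)=\infty$.

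### 5.2 Closing and Reopening the Gap

From now on $\alpha>1$. The next definition records the properties of $\rho_0$ that our perturbations must preserve.

**Definition 5.5.** The class $\mathcal G$ consists of the functions $\rho\in C(\overline\Omega)$ such that:

- **(G1)** $\rho\ge\underline\rho$, and $\rho=\rho_0$ both near $\Gamma$ and on $\{r\ge1/2\}$;
- **(G2)** $R(\rho)<R_*$;
- **(G3)** some $f\in C^1(\overline\Omega\setminus\Gamma)$ takes the labels, equals $v$ near $\Gamma$, and satisfies $\mathcal E(f;\rho)<E_*$.

The classes $\mathcal S^+$ and $\mathcal S^-$ consist of the positive functions $\rho\in C(\overline\Omega)$ that equal $\rho_0$ on $\{r\ge1/2\}$ and satisfy $E(\rho)\ge2E_*$ and $E(\rho)\le E_*$, respectively.

We have $\rho_0\in\mathcal G$. Below, weak-$*$ convergence refers to $L^\infty(\Omega)$. This topology is metrisable on bounded sets.

The first perturbation thins the beads of one generation, keeping the density only on a fraction $\lambda$ of the curves in Lemma 5.2. The true conductance falls by a factor of order $\lambda$ at most. For the averaged density, the weight of the thinned part is multiplied by the much smaller factor $\lambda^\alpha$.

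Let $\zeta_j(t)\in[0,1]$ be continuous, equal to $1$ on the intervals $|t-c_J|\le3g_j/4$, $J\in\mathcal J_j$, and compactly supported in the union of these gaps. For large $j$, set
$$
\phi_j=\zeta_j\,(\rho_0-\underline\rho),\qquad\lambda_j=k_j^{2(p-1)/(\alpha+1)},\qquad\delta_j=k_j^{(\alpha-1)/(\alpha+1)} .
$$
Then $\|\phi_j\|_\infty\to0$. Since $\alpha>1$, also $\delta_j\to0$. Moreover
$$
k_j\lambda_j^{-1/(p-1)}=\delta_j,\qquad\lambda_j^\alpha k_j^{1-p}=\delta_j^{p-1}. \tag{10}
$$

Let $\omega_j:\mathbb R\to[0,1]$ be continuous and $1$-periodic, with mean $\lambda_j$, and equal to $1$ on an interval of length $\lambda_j/2$. For $\rho\in\mathcal G$ and integers $m\ge2$, define
$$
\rho^j=\rho-(1-\lambda_j)\phi_j,\qquad\rho^{j,m}=\rho-\Big(1-\omega_j\Big(\frac{m\,x_1'}{\tau(t)}\Big)\Big)\phi_j ,
$$
where $x_1'$ is the first component of $x'$.

**Lemma 5.6 (Thinning).** *Let $\rho\in\mathcal G$. For all large $j$:*

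*(i) for every $m\ge2$, we have $\rho^{j,m}\le\rho$, $\;\sum_{J\in\mathcal J_j}R_J(\rho^{j,m})\le C\delta_j$ and $\rho^{j,m}\in\mathcal G$;*

*(ii) $\rho^{j,m}\to\rho^j$ weak-$*$ as $m\to\infty$;*

*(iii) there is an admissible $\varphi_j\in C^1(\overline\Omega)$ with $\mathcal E(\varphi_j;\rho^j)<E_*$.*

*Proof.* The function $\phi_j$ vanishes near $\Gamma$ and outside the beads over $\mathcal J_j$. These beads lie in $\{r\le\ell_j\}$, where $\rho=\rho_0$ once $j$ is large. Hence $\rho^{j,m}$ is continuous and satisfies (G1). It satisfies (G3) because $\rho^{j,m}\le\rho$.

Apply Lemma 5.2 with $S=\{|z|\le1/2:\omega_j(mz_1)=1\}$, which has measure at least $c\lambda_j$. By (10), this gives the bound in (i). The other beads are unchanged, so $R(\rho^{j,m})\le R(\rho)+C\delta_j<R_*$ for large $j$. This proves (i).

Part (ii) follows by averaging the periodic function in $x_1'$, with the other variables fixed.

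For (iii), take $f$ from (G3). Let $\zeta$ be a smooth cutoff, equal to $1$ near $\Gamma$ and supported in a subset of $\{r<1/2\}$ on which $f=v$ and $\rho=\rho_0$. Then
$$
\varphi_j=f+\zeta(v_j-v)
$$
is admissible and belongs to $C^1(\overline\Omega)$.

Fix $i$ so large that $\zeta=1$ on $\{r\le\ell_i\}$. By Lemma 5.3(i), $\varphi_j\to f$ in $C^1$ on $\{r\ge\ell_i\}$, and $\rho^j\le\rho$ everywhere.

On $\{r<\ell_i\}$ we have $\varphi_j=v_j$. At the points of this set where $\nabla v_j\ne0$, Lemma 5.3(ii) gives
$$
\rho^j\le\underline\rho+\lambda_j\,b_j^{1/\alpha}\,\mathbf 1_{\{|x'|\le\ell_j\}} .
$$
By Lemma 5.3(iii) and (10), the energy on $\{r<\ell_i\}$ is at most $C\sum_{l\ge i}k_l+C\delta_j^{p-1}$. Letting $j\to\infty$ and then $i\to\infty$, we obtain
$$
\limsup_{j\to\infty}\mathcal E(\varphi_j;\rho^j)\le\mathcal E(f;\rho)<E_*. \qquad\text{∎}
$$

The second perturbation imitates a positive floor by isolated bumps, on which a test function can be made constant.

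**Lemma 5.7 (Filling).** *Let $\rho\in\mathcal G$. There is $\theta_0>0$ such that the following holds for all $0<\theta\le\theta_0$ and all $\tilde\rho\in\mathcal G$ with $\tilde\rho\le\rho$. The function $\max(\tilde\rho,\theta)$ equals $\rho_0$ on $\{r\ge1/2\}$, and it is a weak-$*$ limit of members of $\mathcal G$ within uniform distance $C\theta$ of $\tilde\rho$. The constant $C$ depends only on $d$.*

*Proof.* In this proof we use the original coordinates on $\Omega$. Let $\omega\ge0$ be continuous and $\mathbb Z^d$-periodic, with mean one and support in the balls $B(z,1/4)$, $z\in\mathbb Z^d$. Let $\Pi$ be a smooth periodic vector field with $\Pi(y)=z-y$ on each such ball. Put $C_1=(1+\|D\Pi\|_\infty)^p$.

Take $f$ from (G3) for $\rho$. Choose $r_0<1/2$ so small that
$$
\mathcal E(f;\rho)+C_1\int_{\{r<r_0\}}|\nabla f|^p\rho^\alpha<E_*, \tag{11}
$$
and let $\theta_0$ be the minimum of $\underline\rho$ on $\{r\ge r_0\}$.

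The function $(\theta-\tilde\rho)_+$ vanishes on $\{r\ge r_0\}$. It is an $L^1$ limit of continuous functions $0\le\phi\le\theta$ with compact support in $\{0<r<r_0\}$. So it suffices to approximate $\tilde\rho+\phi$ for each such $\phi$.

The functions
$$
\tilde\rho_m(x)=\tilde\rho(x)+\phi(x)\,\omega(mx)
$$
converge weak-$*$ to $\tilde\rho+\phi$ and lie within $C\theta$ of $\tilde\rho$. They satisfy (G1), and they satisfy (G2) because $\tilde\rho_m\ge\tilde\rho$.

For (G3), take $\zeta\in C_c^\infty(\{0<r<r_0\})$ with $0\le\zeta\le1$ and $\zeta=1$ near $\operatorname{supp}\phi$. For large $m$, put
$$
f_m(x)=f\big(x+m^{-1}\zeta(x)\Pi(mx)\big).
$$
Then $f_m\in C^1(\overline\Omega\setminus\Gamma)$, and $f_m=f$ outside $\operatorname{supp}\zeta$. Also $\nabla f_m=0$ wherever $\tilde\rho_m\ne\tilde\rho$. Hence $\mathcal E(f_m;\tilde\rho_m)\le\mathcal E(f_m;\rho)$.

On $\operatorname{supp}\zeta$, uniform continuity of $\nabla f$ gives $|\nabla f_m|^p\le C_1|\nabla f|^p+o(1)$, uniformly as $m\to\infty$. By (11), $\mathcal E(f_m;\tilde\rho_m)<E_*$ for large $m$. ∎

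**Proposition 5.8.** *For every $\rho\in\mathcal G$ and $\varepsilon>0$, the weak-$*$ closure of*
$$
\{\tilde\rho\in\mathcal G:\|\tilde\rho-\rho\|_\infty\le\varepsilon\}
$$
*meets both $\mathcal S^+$ and $\mathcal S^-$.*

*Proof.* For small $\theta$, the closure contains $\max(\rho,\theta)$, by Lemma 5.7. By (9) and (G2), $E(\max(\rho,\theta))\ge E(\rho)\ge2E_*$. So this function lies in $\mathcal S^+$.

Next fix $j$ so large that Lemma 5.6 applies and $\|\phi_j\|_\infty\le\varepsilon/2$. Take $\theta\le\theta_0$ so small that
$$
C\theta\le\varepsilon/2,\qquad\theta\le\min_{\operatorname{supp}\phi_j}\underline\rho,\qquad\mathcal E\big(\varphi_j;\max(\rho^j,\theta)\big)<E_* .
$$
By Lemma 5.7, the closure contains $\max(\rho^{j,m},\theta)$ for every $m\ge2$. Taking the maximum with $\theta$ changes nothing on $\operatorname{supp}\phi_j$, and $\rho^{j,m}=\rho^j$ off that set. These functions therefore converge weak-$*$ to $\max(\rho^j,\theta)$, which lies in $\mathcal S^-$. ∎

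### 5.3 Failure of Every Estimator

**Lemma 5.9.** *There is $c_*>0$ such that $\|f_{\rho^+}-f_{\rho^-}\|_{L^1(\Omega)}\ge c_*$ for all $\rho^+\in\mathcal S^+$ and $\rho^-\in\mathcal S^-$.*

*Proof.* Write $f^\pm=f_{\rho^\pm}$ and $\mathcal A(\xi)=|\xi|^{p-2}\xi$. Let $U\subset\Omega\cap\{r>1/2\}$ be a union of small balls around the labelled points. On $U$, both densities equal $\rho_0$, which is bounded away from zero there.

Fix an admissible $\varphi\in C_c^\infty(U)$. Since $E(\rho^\pm)\le\mathcal E(\varphi;\rho_0)$, we have $\|\nabla f^\pm\|_{L^p(U)}\le C$. Testing the Euler–Lagrange equations with $f^\pm-\varphi$ gives
$$
E_*\le E(\rho^+)-E(\rho^-)=\int_U\rho_0^\alpha\big(\mathcal A(\nabla f^+)-\mathcal A(\nabla f^-)\big)\cdot\nabla\varphi\le C\|\nabla(f^+-f^-)\|_{L^p(\operatorname{supp}\varphi)} .
$$

Now take $0\le\zeta\in C_c^\infty(U)$ with $\zeta=1$ on $\operatorname{supp}\varphi$, and test both equations with $\zeta(f^+-f^-)$. Since $p\ge2$, we have $(\mathcal A(\xi)-\mathcal A(\xi'))\cdot(\xi-\xi')\ge c|\xi-\xi'|^p$. Therefore
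$$
\int\zeta\,|\nabla(f^+-f^-)|^p\le C\|f^+-f^-\|_{L^p(U)}\le C\|f^+-f^-\|_{L^1(\Omega)}^{1/p}.
$$
The last step uses that $f^\pm$ take values between the extreme labels. The two displayed estimates give the claim. ∎

*Proof of Theorem 2.5.* For bounded $\rho\ge\underline\rho$, let $\mathbb P_\rho$ be the law of an independent sample from $\rho/\int\rho$.

Let $A$ be an event depending only on $X_1,\dots,X_n$. The map $\rho\mapsto\mathbb P_\rho(A)$ is weak-$*$ continuous on bounded sets. Indeed, products of functions of one sample point span a dense subspace of $L^1(\Omega^n)$, so bounded weak-$*$ convergence passes to $n$-fold tensor powers.

Consider the events
$$
A_n^\pm=\Big\{\inf_{\tilde\rho\in\mathcal S^\pm}\|\hat f_n-f_{\tilde\rho}\|_{L^1(\Omega)}<c_*/3\Big\}.
$$
By the hypothesis on the estimator, $\mathbb P_{\tilde\rho}(A_n^\pm)\to1$ for each $\tilde\rho\in\mathcal S^\pm$.

We construct $\rho^{(l)}\in\mathcal G$, radii $\varepsilon_l$ and sample sizes $n_l$, starting from $\rho^{(0)}=\rho_0$, $\varepsilon_0=1$ and $n_0=0$. At step $l\ge1$, the sign $\pm$ is that of $(-1)^l$.

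1. By Proposition 5.8, choose $\tilde\rho\in\mathcal S^\pm$ that is a weak-$*$ limit of members of $\mathcal G$ within uniform distance $\varepsilon_{l-1}/2$ of $\rho^{(l-1)}$.
2. Choose $n_l>n_{l-1}$ with $\mathbb P_{\tilde\rho}(A_{n_l}^\pm)>1-2^{-l}$.
3. By weak-$*$ continuity, one of those members of $\mathcal G$ satisfies the same inequality. Call it $\rho^{(l)}$.
4. Choose $\varepsilon_l\le\varepsilon_{l-1}/2$ so that the inequality holds for every $\rho\ge\underline\rho$ with $\|\rho-\rho^{(l)}\|_\infty\le\varepsilon_l$.

The closed balls of radius $\varepsilon_l$ about $\rho^{(l)}$ are nested. Their centres converge uniformly to a continuous $\rho\ge\underline\rho$ that lies in all of them. By Lemma 5.1, $\rho/\int\rho\in\mathcal P_\psi$.

By the Borel–Cantelli lemma, $\mathbb P_\rho$-almost surely, $A_{n_l}^+$ occurs for all large even $l$ and $A_{n_l}^-$ occurs for all large odd $l$. Lemma 5.9 then gives $\|\hat f_{n_{l+1}}-\hat f_{n_l}\|_{L^1(\Omega)}\ge c_*/3$ for all large $l$. ∎

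### 5.4 Failure of Every Bandwidth

*Proof of Theorem 2.6.* We thin infinitely many generations, in such a way that every small bandwidth resolves one of them without resolving its oscillation.

Apply Lemma 5.6 to $\rho_0$. Choose large indices $j_1<j_2<\cdots$ with
$$
R(\rho_0)+C\sum_l\delta_{j_l}<R_*,
$$
where $C$ is the constant in part (i) of that lemma. By part (iii), there are numbers $1>H_1>H_2>\cdots$, tending to zero, such that
$$
\|\nabla\varphi_{j_l}\|_\infty^p\le|\log H_l|\qquad\text{and}\qquad\mathcal E\big(\varphi_{j_l};K_h*\rho_0^{j_l}\big)<E_*\quad\text{for }0<h\le H_l .
$$

The family $\{K_h(x-\cdot):x\in\overline\Omega,\ H_{l+1}\le h\le H_l\}$ is compact in $L^1$. By part (ii), $K_h*\rho_0^{j_l,m}\to K_h*\rho_0^{j_l}$ as $m\to\infty$, uniformly for such $x$ and $h$. We can therefore choose $m_l$ with
$$
\mathcal E\big(\varphi_{j_l};K_h*\rho_0^{j_l,m_l}\big)\le E_*\qquad\text{for }H_{l+1}\le h\le H_l . \tag{12}
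$$

Let $\rho_*=\inf_l\rho_0^{j_l,m_l}$. The modifications of $\rho_0$ take place in disjoint beads, and their sizes tend to zero. So $\rho_*$ is continuous, $\rho_*\ge\underline\rho$ and $R(\rho_*)<R_*$. Put $Z=\int\rho_*$ and $\rho=\rho_*/Z$. By Lemma 5.1 and (9),
$$
\rho\in\mathcal P_\psi,\qquad E(\rho)\ge2Z^{-\alpha}E_* .
$$

Given $h_n$ satisfying (B2), choose $l=l(n)$ with $H_{l+1}\le h_n\le H_l$. We have $K\ge0$ and $\rho_*\le\rho_0^{j_l,m_l}$, and the estimates $\rho_n$ are almost surely uniformly bounded. Hence (12) gives
$$
E(\rho_n)\le\mathcal E(\varphi_{j_l};\rho_n)\le Z^{-\alpha}E_*+C|\log h_n|\,\|\rho_n-K_{h_n}*\rho\|_{L^1(\Omega)} .
$$
By (6), $\limsup E(\rho_n)\le E(\rho)/2$ almost surely.

If a subsequence of $f_{\rho_n}$ converged to $f_\rho$ in $L^1(\Omega)$, then Lemma 3.2 would give $E(\rho)=\mathcal E(f_\rho;\rho)\le E(\rho)/2$. This is impossible, since $E(\rho)>0$. ∎

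## 6 Conclusions and Future Work

Within the classes $\mathcal P_\psi$, and for kernels and bandwidths satisfying (B1)–(B2), the lower bound on the density in [6] can be relaxed exactly as far as $I(\psi)=\infty$. Beyond that point the target cannot be learned by any method, although it is well defined and Hölder continuous. For the weights $\rho^\alpha$ with $\alpha\le1$, the local scheme is consistent on all of these classes.

The test concerns whole classes. It does not say that the scheme fails for every individual density that vanishes quickly. Our counterexamples also use arbitrarily fine oscillations, so they do not apply when a modulus of continuity is known in advance.

Three questions are not addressed here: the analogous test for unbounded densities, bandwidths between $(\log n/n)^{1/d}$ and the range (B2), and whether the graph minimiser is consistent on all of $\mathcal P_\psi$ when $I(\psi)=\infty$.
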